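\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\T}{{\cal T}}
\newcommand{\F}{{\cal F}}
\newcommand{\Reg}{{\cal R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{The minimal transfer entropy between two Gaussian Langevin processes driven by correlated noises}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

When two cellular variables are driven by correlated noises, part of their correlation requires no transfer of information. Lahiri et al.\ (2017) met this situation in the growth and gene expression of {\it E. coli}, and worked with single-step substitutes for the transfer entropy (TE) rates. Here we determine how much TE the observed correlations require. We consider two stationary Langevin variables with additive white noises of correlation $0<\rho<1$, allowing for nonlinear drifts, memory and hidden variables. If at least one of the two is a Gaussian process, we prove a family of lower bounds on the full-history TE rates which involve only $\rho$ and the coherence spectrum. For jointly Gaussian processes with a sufficiently regular coherence, the family is complete: it defines a convex region whose interior and lower frontier are attained. If this coherence is nowhere below $\rho$, one-way transfer needs between $1+\rho$ and $2$ times the minimal total rate of two-way transfer. We also find the region, up to its boundary, when one knows only the noise covariance and the law of a sampled Gaussian series with a continuous nonsingular spectrum. Such data can bound the amount of transfer from below, but without further assumptions on the model they never determine the sign of the net TE rate.

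\section*{Introduction}

Time-lapse microscopy records the joint fluctuations of several variables in a single cell, and one would like to deduce from them how strongly these variables influence each other \cite{Dunlop,Kiviet}. Lahiri et al.\ \cite{Lahiri} addressed this question for the growth rate and the expression of metabolic enzymes by means of the transfer entropy \cite{Schreiber}. In the model at which they arrive, the white noises acting on the two variables are in general correlated, so the system is not bipartite. For this reason they did not compute the full-history TE rates and used single-step rates instead. They also found that the information flow, which bounds the TE rate from below in bipartite systems, no longer does so. It is then natural to ask for the best lower bound that survives, and for how much of it can be obtained from data sampled at a finite rate.

For independent noises there is a classical answer. If $X$ and $Y$ are jointly Gaussian with coherence $\gamma(\omega)$, then under the usual regularity conditions the two rates add up to the mutual information rate \cite{GY,Geweke,HS},
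\begin{equation}
\T_{X\to Y}+\T_{Y\to X}=-\frac1{4\pi}\int\ln\big(1-\gamma(\omega)^2\big)\,d\omega .
\label{sumrule}
\end{equation}
The right-hand side remains a lower bound on the mutual information rate when only one of the signals is Gaussian \cite{MS,Tostevin}. With noises of correlation $\rho\neq0$, however, the coherence approaches $|\rho|$ at high frequency and the integral diverges, although both TE rates are finite.

The rates of given linear models with correlated noises have since been computed by filtering or spectral factorization \cite{Newton,BS,RTM,SLP,CRST}, and Ref.~\cite{CRST} treats the cellular example. Geweke's spectral formula gives a lower bound, but it requires the response functions of the continuous-time model \cite{Geweke,RTM}. Recent work on correlated variables in discrete time gives upper bounds in terms of the propagator \cite{CDS}. It is also well known that sampling can create, hide or distort Granger causality \cite{BS,Solo,ADD}, and that aliasing prevents the identification of continuous-time models \cite{HansenSargent}. To our knowledge, none of these works determines which pairs of rates are compatible with a given coherence, or with a given sampled process, when $\rho\ne0$.

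In the present work we solve these two problems for Gaussian processes, under regularity conditions stated below. The straight line (\ref{sumrule}) is replaced by a convex region with an explicit curved frontier. The lower bounds need only one of the two processes to be Gaussian. Their proof uses Bode's integral inequality \cite{Bode}, whose connection with directed information is known \cite{Elia}, and the maximum entropy argument behind Ref.~\cite{MS}. The new step is to combine three inequalities of Bode type through a triangle inequality for angles, with weights for which all of them can be saturated at once.

We first fix the class of processes and the definitions. We then state the bounds and their converse, and check them on a solvable Langevin model. Next we turn to sampled data and to the metabolic network. The proofs are given in the section on Methods.

\subsection*{Information theoretic measures}

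We call {\it Langevin pair} a centered, stationary, square-integrable process $(X,Y)$ that obeys
\begin{equation}
dX=g_X\,dt+dW_X,\qquad dY=g_Y\,dt+dW_Y .
\label{model}
\end{equation}
Here $(W_X,W_Y)$ is a Brownian motion whose increments are independent of the past and have covariance
\[
\Sigma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}
\]
per unit time. The drifts are non-anticipating, square-integrable and jointly stationary with $(X,Y)$. Unit noise intensities and $\rho\ge0$ are obtained by a choice of units and signs, and {\it we assume throughout that $0<\rho<1$}. We also assume that $(X,Y)$ has a spectral density matrix $S(\omega)$ whose diagonal is positive almost everywhere, normalized so that $\av{X^2}=\int S_{XX}\,d\omega/2\pi$. The coherence is
\[
\gamma=\frac{|S_{XY}|}{\sqrt{S_{XX}S_{YY}}}.
\]

Let $\F_t^X$, $\F_t^Y$ and $\F_t$ denote the histories of $X$, of $Y$ and of both on $(-\infty,t]$. Hidden variables are allowed in Eq.~(\ref{model}). Indeed, by the innovation theorem \cite{LS}, replacing the drifts by their conditional averages given $\F_t$ yields equations of the same form with the same $\Sigma$. We suppose that this has been done. For $\alpha\in\{X,Y\}$ we put
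\[
\hat g_\alpha(t)=\av{g_\alpha(t)\,|\,\F^\alpha_t},\qquad e_\alpha=g_\alpha-\hat g_\alpha .
\]
The TE rates, which we label by their target, are
\begin{equation}
\T_X\equiv\T_{Y\to X}=\tfrac12\av{e_X^2},\qquad \T_Y\equiv\T_{X\to Y}=\tfrac12\av{e_Y^2}.
\label{TE}
\end{equation}
This is the usual estimation-theoretic form of the rates (see e.g.\ \cite{CRST}). For jointly Gaussian pairs it agrees with the definition
\begin{equation}
\T_{X\to Y}=\lim_{\tau\to0}\frac1\tau\, I\big(Y_\tau:\F_0^X\,\big|\,\F_0^Y\big),
\label{TElimit}
\end{equation}
and in general it does not exceed the corresponding lower limit (see Methods). Our results therefore hold with either definition.

These rates involve the entire past of both variables, as in Refs.~\cite{BS,RTM}. When $(X,Y)$ is Markovian, they are bounded above by the single-step rates $\overline\T$ of Ref.~\cite{Lahiri}, which then inherit our lower bounds.

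\section*{Results}

\subsection*{Lower bounds from the coherence}

The bounds are most simply expressed with angles. Write $\rho=\cos\theta$ with $0<\theta<\pi/2$. A {\it split} is a decomposition $\theta=\theta_X+\theta_Y$ into two non-negative parts. Given a split and a function $\Gamma(\omega)=\cos\phi(\omega)$, with $0\le\phi\le\pi/2$, we divide $\phi$ so as to preserve the ratio of the tangents:
\begin{equation}
\phi=\phi_X+\phi_Y,\qquad \tan\phi_\alpha=h\tan\theta_\alpha .
\label{split}
\end{equation}
These conditions determine $h(\omega)\ge0$ and $\phi_\alpha(\omega)\in[0,\pi/2]$. If $\theta_X=0$, they are understood as $\phi_X=0$, $\phi_Y=\phi$, and similarly if $\theta_Y=0$. In terms of the binary relative entropy $D(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$, we define
\begin{equation}
J_\alpha[\Gamma]=\frac1{4\pi}\int_{-\infty}^{\infty} D\big(\cos^2\theta_\alpha\,\big\|\,\cos^2\phi_\alpha(\omega)\big)\,d\omega .
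\label{J}
\end{equation}
Frequencies at which $\Gamma=\rho$ do not contribute.

The series obtained by sampling $(X,Y)$ at intervals $\tau$ has spectral density $F(\omega)=\sum_n S(\omega+2\pi n/\tau)$. We denote its coherence by $\gamma_\tau$ and put
\begin{equation}
\Gamma_\tau(\omega)=\begin{cases}\max(\gamma_\tau(\omega),\rho),&|\omega|\le\pi/\tau,\\ \rho,&|\omega|>\pi/\tau.\end{cases}
\label{Gtau}
\end{equation}

\begin{theorem}\label{th1}
Let $(X,Y)$ be a Langevin pair with noise correlation $0<\rho<1$. Take
\begin{enumerate}
\item[(a)] $\Gamma=\gamma$, if each of $X$ and $Y$ is a Gaussian process; or
\item[(b)] $\Gamma=\max(\gamma,\rho)$, if at least one of them is; or
\item[(c)] $\Gamma=\Gamma_\tau$ for any $\tau>0$, if at least one of them is.
\end{enumerate}
Then, for every split with $\theta_X,\theta_Y>0$,
\begin{equation}
\frac{\T_X}{\sin2\theta_X}+\frac{\T_Y}{\sin2\theta_Y}\ \ge\ \frac{J_X[\Gamma]}{\sin2\theta_X}+\frac{J_Y[\Gamma]}{\sin2\theta_Y}.
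\label{main}
\end{equation}
\end{theorem}

The symmetric split and the limit $\theta_X\to0$ give simple formulas.

\begin{corollary}
In each of the three cases of Theorem~\ref{th1},
\begin{equation}
\T_{X\to Y}+\T_{Y\to X}\ \ge\ J_{\leftrightarrow}\equiv\frac1{2\pi}\int D\Big(\frac{1+\rho}2\,\Big\|\,\frac{1+\Gamma(\omega)}2\Big)\,d\omega .
\label{twoway}
\end{equation}
If moreover $\T_{Y\to X}=0$, then
\begin{equation}
\T_{X\to Y}\ \ge\ J_{\to}\equiv\frac1{4\pi}\int D\big(\rho^2\,\big\|\,\Gamma(\omega)^2\big)\,d\omega .
\label{oneway}
\end{equation}
If $\Gamma\ge\rho$ everywhere, the two bounds satisfy
\begin{equation}
(1+\rho)\,J_\leftrightarrow\le J_\to\le 2\,J_\leftrightarrow ,
\label{ratio}
\end{equation}
and neither constant can be improved.
\end{corollary}

Setting $\rho=0$ in either (\ref{twoway}) or (\ref{oneway}) gives back the integral in Eq.~(\ref{sumrule}). In cases (b) and (c), both expressions are non-increasing in $\rho$, so an upper bound on the noise correlation is enough to apply them.

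The Gaussian hypothesis cannot simply be dropped, as a counterexample in the Methods shows. For an arbitrary Langevin pair, the proof gives (b) with $\gamma$ replaced by the coherence between $Y$ and the innovation process of $X$.

\subsection*{The attainable region}

We call $\Gamma$ {\it admissible} if it is even, takes its values in a compact subset of $(0,1)$, and $\Gamma-\rho$ is square-integrable. We then define
\[
\Reg[\Gamma]=\bigcup_{\text{splits}}\big[J_X[\Gamma],\infty\big)\times\big[J_Y[\Gamma],\infty\big).
\]
As $\theta_X$ goes from $0$ to $\theta$, the corner $(J_X,J_Y)$ traces a curve from $(0,J_\to)$ to $(J_\to,0)$.

\begin{theorem}\label{th2}
Let $0<\rho<1$ and let $\Gamma$ be admissible.
\begin{enumerate}
\item[(a)] For every split, there is a jointly Gaussian Langevin pair with noise correlation $\rho$, coherence $\Gamma$ and rates $(\T_X,\T_Y)=(J_X,J_Y)$. The set $\Reg[\Gamma]$ consists exactly of the points of $[0,\infty)^2$ that satisfy all the inequalities (\ref{main}). It is closed, convex, and symmetric under exchange of the coordinates.
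\item[(b)] If in addition $\Gamma$ is locally absolutely continuous with a square-integrable derivative, every interior point of $\Reg[\Gamma]$ is also attained by such a pair.
\end{enumerate}
\end{theorem}

Thus, for Gaussian pairs with an admissible coherence, $J_\leftrightarrow$ and $J_\to$ are the exact minimal costs of that coherence. Eq.~(\ref{ratio}) then describes an effect that is absent in bipartite systems. According to Eq.~(\ref{sumrule}), the total rate does not depend on how it is shared between the two directions. With correlated noises, raising the coherence above $\rho$ is cheaper when information is passed both ways, by a factor between $1+\rho$ and $2$.

One might have hoped to repair Eq.~(\ref{sumrule}) by subtracting the high-frequency limit of the integrand. This does not even give a lower bound. Indeed,
\[
2D\Big(\frac{1+\rho}2\,\Big\|\,\frac{1+\Gamma}2\Big)=-\ln\frac{1-\Gamma^2}{1-\rho^2}-2\rho\,(\operatorname{artanh}\Gamma-\operatorname{artanh}\rho),
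\]
so the subtracted integrand exceeds the attainable one wherever $\Gamma>\rho$. It is of first order in $\Gamma-\rho$, whereas the true cost is of second order.

\subsection*{Test on a Langevin model}

From now on we write $c_\alpha$, $s_\alpha$ and $t_\alpha$ for the cosine, sine and tangent of $\theta_\alpha$. The pairs of Theorem~\ref{th2}(a) can be chosen of the form
\begin{equation}
X=c_XU+s_XV,\qquad Y=c_YU-s_YV,
\label{modes}
\end{equation}
where $U$ and $V$ are independent Gaussian processes with $S_{VV}/S_{UU}=h^2$. Their cross-correlation function is even in the time lag. Along the whole frontier, including its two one-way ends, an analysis based on the asymmetry of cross-correlations \cite{Dunlop,Kiviet} would therefore see no preferred direction in these systems.

As an example, let $U$ and $V$ be Ornstein-Uhlenbeck processes with unit noise intensity and relaxation rates $k<k'$. Then $h^2=(\omega^2+k^2)/(\omega^2+k'^2)$. Using Eq.~(\ref{Dh}) below and $\int\ln\frac{\omega^2+a^2}{\omega^2+b^2}\,d\omega=2\pi(a-b)$ for $a,b>0$, we find
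\begin{equation}
J_\alpha=\frac12\Big[\sqrt{s_\alpha^2k^2+c_\alpha^2k'^2}-\big(s_\alpha^2k+c_\alpha^2k'\big)\Big].
\label{OU}
\end{equation}
On the other hand, $(X,Y)$ is a bivariate Ornstein-Uhlenbeck process. If $-(a_{ij})$ is its drift matrix, Eqs.~(25) and (39) of Ref.~\cite{RTM} give
\[
\T_{X\to Y}=\frac12\Big[\sqrt{(a_{11}-\rho a_{21})^2+(1-\rho^2)a_{21}^2}-(a_{11}-\rho a_{21})\Big].
\]
For the pair (\ref{modes}), one has $a_{11}-\rho a_{21}=s_Y^2k+c_Y^2k'$ and $a_{21}\sin\theta=(k-k')c_Ys_Y$. Hence $\T_{X\to Y}=J_Y$, as predicted.

\subsection*{Sampled time series}

The bound of Theorem~\ref{th1}(c) uses only the coherence of the samples. It ignores their power spectra and the phase of their cross-spectrum, which carries the information on time lags. Nevertheless, no better bound exists.

\begin{theorem}\label{th3}
Let $0<\rho<1$ and $\tau>0$. Let $F$ be a continuous, positive definite spectral density of a real bivariate series with time step $\tau$, and define $\Gamma_\tau$ by Eq.~(\ref{Gtau}). Consider all the jointly Gaussian Langevin pairs with noise correlation $\rho$ whose samples have spectral density exactly $F$. The set of their rates $(\T_X,\T_Y)$ is contained in $\Reg[\Gamma_\tau]$ and contains its interior.
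\end{theorem}

All these pairs produce samples with the same law, so no estimator and no length of recording can tell them apart. The infimum of their total TE rate is $J_\leftrightarrow[\Gamma_\tau]$. It is positive if and only if the sampled coherence exceeds $\rho$ at some frequency. Since the region is symmetric and contains a quadrant, both signs of $\T_{X\to Y}-\T_{Y\to X}$ are always compatible with the data, and neither rate has an upper bound.

\subsection*{Application to the metabolic network}

In the notation of Ref.~\cite{Lahiri}, the modified model for the enzyme level $x$ and the growth rate $y$ is
\[
\dot x=\mu_0\big[(T_{EE}-1)x-y+T_{EG}N_G+N_E\big],\qquad y=T_{\mu E}\,x+N_G+N_\mu .
\]
The noise $N_E$ is white with intensity $2D_E$, while $N_G$ and $N_\mu$ are Ornstein-Uhlenbeck noises with variances $\eta_G^2,\eta_\mu^2$ and rates $\beta_G,\beta_\mu$. For $T_{\mu E}\neq0$ this is, after rescaling, a jointly Gaussian Langevin pair with
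\[
\rho^2=\frac{D_E\mu_0^2T_{\mu E}^2}{D_E\mu_0^2T_{\mu E}^2+\beta_\mu\eta_\mu^2+\beta_G\eta_G^2}.
\]
The shared white noise comes from the instantaneous response of growth to the enzyme level. The colored extrinsic noise $N_G$ enters as a hidden variable.

For instance, when $T_{EG}=0$ and $\beta_G=\beta_\mu=\beta$, the identity $1-\gamma^2=\det S/(S_{xx}S_{yy})$ gives
\[
\frac{1-\gamma^2}{1-\rho^2}=\frac{(\omega^2+\beta^2)(\omega^2+\mu_E^2)}{(\omega^2+\beta^2+r)(\omega^2+\kappa)},
\]
where $\mu_E=\mu_0(1+T_{\mu E}-T_{EE})$, $r=\beta(\eta_\mu^2+\eta_G^2)/D_E$ and $\kappa=\rho^2\beta^2+(1-\rho^2)\mu_0^2(1-T_{EE})^2$. If $r+\kappa>\mu_E^2$, the coherence exceeds $\rho$ at high frequency. By Theorem~\ref{th1}(b), every Langevin pair with the same $\gamma$ and $\rho$ and with one Gaussian component then has a total TE rate of at least $J_\leftrightarrow>0$, whatever its hidden structure.

On the other hand, Theorem~\ref{th3} shows that the sign of the net full-history rate in this model is not determined by the law of its samples. At any sampling time there are Gaussian models with the same sampled law, the same noise covariance, and either sign. This does not contradict Ref.~\cite{Lahiri}, where the sign of a single-step quantity is inferred at a finite sampling time or within a specified model. It shows that such an inference cannot be extended to the full-history rates in a model-free way.

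\section*{Discussion and conclusion}

We have obtained the counterpart of the sum rule (\ref{sumrule}) for Gaussian Langevin pairs with correlated noises. A coherence equal to the noise correlation costs nothing. Any departure from it has a minimal cost in transfer entropy, given by an integral of binary relative entropies. The part of this cost that is visible in a sampled series is a rigorous lower bound at every sampling time, with no extrapolation to $\tau\to0$.

Three limitations should be kept in mind. First, $\rho$, or an upper bound on it, has to come from other knowledge, such as the stoichiometry of the shared reactions. Second, the models built for Theorem~\ref{th3} carry most of their spectral weight above the Nyquist frequency. There may be good biological reasons to exclude them, and the theorem shows that some such assumption is needed to infer a direction. Third, both variables must receive an additive white noise, which excludes the original model of Ref.~\cite{Kiviet}. We have not treated vector-valued variables or state-dependent noise.

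\section*{Methods}

This section contains the proofs, in the following order:
\begin{itemize}
\item Basic properties of the transfer entropy rates
\item Proof of the lower bounds
\item Construction of the extremal processes
\item Processes with a prescribed sampled law
\end{itemize}
We write $H^p$ for the Hardy spaces of the half-plane $\re z>0$, with boundary values at $z=i\omega$, and use their standard properties \cite{Garnett}. In particular, $H^2$ consists of the Laplace transforms of square-integrable causal kernels. Integrals without limits are over all real $\omega$, and $C_0$ denotes a finite constant.

\subsection*{Basic properties of the transfer entropy rates}

We first compare Eqs.~(\ref{TE}) and (\ref{TElimit}). Let $I_\tau$ be the conditional mutual information in Eq.~(\ref{TElimit}). Since a measurable stationary process of finite variance is continuous in mean square,
\[
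N_\tau\equiv(Y_\tau-Y_0)/\sqrt\tau=N+\sqrt\tau\,g_Y(0)+o(\sqrt\tau)\quad\text{in }L^2,
\]
where $N$ is standard normal and independent of $\F_0$. In the jointly Gaussian case, the ratio of the two conditional variances gives $I_\tau=\frac12\ln(1+\tau\av{e_Y^2}+o(\tau))$, so the definitions agree.

In general we use the variational bound $I_\tau\ge\av f-\av{e^f-1}_\otimes$. In the second average, $Y_\tau$ and $\F_0$ are made conditionally independent given $\F_0^Y$. Take $f=\sqrt\tau\,\zeta\,\chi(N_\tau)$. Here $\zeta$ is bounded and $\F_0$-measurable with $\av{\zeta|\F^Y_0}=0$, and $\chi$ is bounded with two bounded derivatives. A Taylor expansion gives
\[
\liminf_{\tau\to0} I_\tau/\tau\ \ge\ \av{\zeta e_Y(0)}\av{\chi'(N)}-\tfrac12\av{\zeta^2}\av{\chi(N)^2}.
\]
Letting $\chi$ tend to the identity and $\zeta$ to $e_Y(0)$, we obtain $\liminf I_\tau/\tau\ge\frac12\av{e_Y^2}$.

We shall work with the innovation processes
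\begin{equation}
d\nu_X=dX-\hat g_X\,dt=dW_X+e_X\,dt,\qquad d\nu_Y=dY-\hat g_Y\,dt=dW_Y+e_Y\,dt .
\label{innov}
\end{equation}
Each $\nu_\alpha$ is a standard Brownian motion with respect to $\F^\alpha_t$ \cite{LS}, so $\dot\nu_\alpha$ has spectral density $1$.

If $X$ is Gaussian, then $\hat g_X(0)=\lim_{\tau\to0}\av{X_\tau-X_0|\F_0^X}/\tau$ is a linear functional of $X$. In that case $\dot\nu_X$ is obtained from $X$ by a linear filter $A(\omega)$ with $|A|^2S_{XX}=1$. Since $A\ne0$, {\it replacing a Gaussian component by its innovation does not change its coherence with any other process.}

\subsection*{Proof of the lower bounds}

Fix an arbitrary Langevin pair and a split with $\theta_X,\theta_Y>0$. Let $C(\omega)$ be the spectral density matrix of $(\dot\nu_X,\dot\nu_Y)$, which has unit diagonal. Let $\tilde\gamma$ be the coherence between $\dot\nu_X$ and $Y$, and put
\[
\Lambda=\max(|C_{XY}|,\tilde\gamma).
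\]
We first prove inequality (\ref{main}) with $\Gamma=\Lambda$, without any Gaussian hypothesis. In this proof, $\phi$, $\phi_\alpha$ and $h$ refer to $\Lambda$.

\subsubsection*{A spectral identity}

Define a standard planar Brownian motion $B=(B_1,B_2)$ by $W=G_0B$, where
\begin{equation}
G_0=\begin{pmatrix}c_X&s_X\\ c_Y&-s_Y\end{pmatrix},\qquad G_0G_0^T=\Sigma,\qquad
G_0^{-1}=\frac1{\sin\theta}\begin{pmatrix}s_Y&s_X\\ c_Y&-c_X\end{pmatrix}.
\label{G0}
\end{equation}
Let $G(\omega)$ be the cross-spectral density of $\dot\nu$ with $\dot B$. It exists, and its entries have modulus at most $1$, because all four signals have spectral density $1$.

By Eq.~(\ref{innov}), $e=\dot\nu-G_0\dot B$. Hence $G-G_0$ is the transfer function of the orthogonal projection of $e$ on the increments of $B$. The kernel of this projection is square-integrable, and it is causal because future increments of $B$ are independent of $e(t)$. We can therefore write
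\[
G=\begin{pmatrix}c_X(1+a_X)&s_X(1+b_X)\\ c_Y(1+a_Y)&-s_Y(1+b_Y)\end{pmatrix},\qquad a_\alpha,b_\alpha\in H^2\cap H^\infty .
\]
The spectral density of $e$ is
\begin{equation}
S_e=C+\Sigma-GG_0^T-G_0G^*.
\label{Se}
\end{equation}
Its diagonal entries are $-2\re(c_\alpha^2a_\alpha+s_\alpha^2b_\alpha)$, and their integrals are $4\pi\T_\alpha$.

We now introduce
\[
m=\tr\big[G_0^{-1}(G-G_0)\big],\qquad \lambda=t_X+t_Y,\qquad p_\alpha=\frac{1-t_Xt_Y}{t_\alpha}.
\]
The weights $p_\alpha$ are positive, since $1-t_Xt_Y=\rho/(c_Xc_Y)$. From Eq.~(\ref{G0}) we find $\lambda m=t_Y(a_X+b_Y)+t_X(a_Y+b_X)$, and therefore
\[
\lambda m+p_Xa_X+p_Ya_Y=\sum_\alpha\Big(\frac{a_\alpha}{t_\alpha}+t_\alpha b_\alpha\Big)=\sum_\alpha\frac{c_\alpha^2a_\alpha+s_\alpha^2b_\alpha}{c_\alpha s_\alpha}.
\]
This gives the identity
\begin{equation}
\sum_\alpha\frac{\T_\alpha}{c_\alpha s_\alpha}=-\frac1{2\pi}\int\re\big(\lambda m+p_Xa_X+p_Ya_Y\big)\,d\omega ,
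\label{identity}
\end{equation}
in which the integrand as a whole is integrable. The next two lemmas allow us to replace its three terms by logarithms.

\subsubsection*{Inequalities of Bode type}

The first lemma is a form of Bode's inequality \cite{Bode}.

\begin{lemma}\label{bode}
If $a\in H^2\cap H^\infty$, then $u=\ln|1+a|-\re a$ is integrable on the imaginary axis and $\int u\,d\omega\ge0$.
\end{lemma}

\begin{proof}
The inequality $\ln x\le x-1$ gives $u\le|a|^2/2$, so the positive part of $u$ is integrable. The function $\re a$ equals its Poisson integral, and $\ln|1+a|$ is bounded above by its Poisson integral. For real $\sigma>0$ we thus have
\[
\sigma u(\sigma)\le\frac1\pi\int\frac{\sigma^2}{\sigma^2+\omega^2}\,u(i\omega)\,d\omega .
\]
As $\sigma\to\infty$, $\sigma|a(\sigma)|^2\to0$, because $\sqrt\sigma e^{-\sigma t}$ tends weakly to zero in $L^2(0,\infty)$. Since $u=O(|a|^2)$ for small $a$, the left-hand side tends to zero. Monotone convergence, applied to the positive and negative parts of $u$, gives both claims.
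\end{proof}

\begin{lemma}\label{entropy}
One has $\Lambda<1$ almost everywhere. The function $\ln(\sin\phi/\sin\theta)-\re m$ is integrable, and its integral is non-negative.
\end{lemma}

\begin{proof}
Put $\nu_\perp=(\nu_X-\rho\nu_Y)/\sin\theta$, and define $W_\perp$ and $e_\perp$ in the same way. Let $S_\perp$ be the spectral density of $\dot\nu_\perp$. Since $\tr(\Sigma^{-1}C)=1+S_\perp$, Eq.~(\ref{Se}) gives
\begin{equation}
K\equiv\tfrac12\av{e_Y^2+e_\perp^2}=\frac1{4\pi}\int\tr(\Sigma^{-1}S_e)\,d\omega=\frac1{4\pi}\int\big(S_\perp-1-2\re m\big)\,d\omega .
\label{K1}
\end{equation}
We shall prove that
\begin{equation}
K\ge\frac1{4\pi}\int\Big(S_\perp-1-\ln\frac{1-\Lambda^2}{1-\rho^2}\Big)\,d\omega .
\label{K2}
\end{equation}
This integrand is non-negative, because $(1-\rho^2)S_\perp\ge1-|C_{XY}|^2\ge1-\Lambda^2$. It is therefore integrable once (\ref{K2}) is known, and the lemma follows by subtracting (\ref{K2}) from (\ref{K1}).

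We use the following consequence of Girsanov's theorem \cite{Follmer,LS}. Let a process on $[0,L]$ be a standard Brownian motion plus the integral of a non-anticipating drift $u$, with $\int_0^L\av{|u|^2}dt<\infty$. Then the relative entropy of its law with respect to Wiener measure is at most $\frac12\int_0^L\av{|u|^2}dt$. Equality holds if $u$ is adapted to the history of the process itself.

We apply this to increments on $[0,L]$, conditionally on $\F_0^Y$, and then average. The pair $(Y,\nu_\perp)$ is the standard planar Brownian motion $(W_Y,W_\perp)$ plus the drift $(g_Y,e_\perp)$. Its relative entropy is thus at most $\frac L2\av{g_Y^2+e_\perp^2}$. That of $Y$ alone is exactly $\frac L2\av{\hat g_Y^2}$. By the chain rule and $\av{g_Y^2}=\av{\hat g_Y^2}+\av{e_Y^2}$, the conditional law of the increments of $\nu_\perp$ given $\F_L^Y$ has mean relative entropy at most $LK$.

Now consider the Fourier coefficients
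\[
\xi_j=L^{-1/2}\int_0^Le^{-i\omega_jt}\,d\nu_\perp(t),\qquad \omega_j=2\pi j/L,\quad j\ge1 .
\]
Under Wiener measure they are independent standard complex Gaussian variables. Let $v_j$ be the mean-square error of the best estimate of $\xi_j$ from $\F_L^Y$. The conditional differential entropy of $\xi_j$ is at most $\ln(\pi e v_j)$, and relative entropy with respect to a product measure is superadditive. Hence
\begin{equation}
LK\ge\sum_{j\ge1}\big(\av{|\xi_j|^2}-1-\ln v_j\big),
\label{modesum}
\end{equation}
and every term is non-negative.

Fix $\omega>0$, take $j=\lceil L\omega/2\pi\rceil$, and let $L\to\infty$. The covariance matrix of the $j$-th Fourier coefficients of $(\dot\nu_X,\dot\nu_Y,Y)$ is the average of their spectral density against a Fej\'er kernel centered at $\omega_j$. As a function of $\omega'$, this kernel is bounded by $C_0L/(1+L^2(\omega'-\omega)^2)$. The covariance therefore converges to the spectral density at every Lebesgue point $\omega$. In particular $\av{|\xi_j|^2}\to S_\perp(\omega)$.

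The coefficients of $\dot\nu_Y$ and of $Y$ are $\F_L^Y$-measurable. So $(1-\rho^2)v_j$ is the error of the best estimate of the coefficient of $\dot\nu_X$, and we may bound it by linear regression on either of these two coefficients. This yields
\[
\limsup_{L\to\infty} v_j\le\frac{1-\Lambda(\omega)^2}{1-\rho^2}.
\]
Finally, divide (\ref{modesum}) by $L$ and write the sum as $\frac1{2\pi}\int_0^\infty d\omega$ of a step function. Fatou's lemma gives (\ref{K2}), since the integrand there is even.
\end{proof}

\subsubsection*{The triangle inequality}

Inserting the two lemmas into Eq.~(\ref{identity}), we obtain
\begin{equation}
\sum_\alpha\frac{\T_\alpha}{c_\alpha s_\alpha}\ge-\frac1{2\pi}\int\Big(\lambda\ln\frac{\sin\phi}{\sin\theta}+\sum_\alpha p_\alpha\ln\frac{\cos\psi_\alpha}{c_\alpha}\Big)\,d\omega ,
\label{logs}
\end{equation}
where $\cos\psi_\alpha=c_\alpha|1+a_\alpha|$ is the coherence between $\dot\nu_\alpha$ and $\dot B_1$, and $0\le\psi_\alpha\le\pi/2$.

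At each frequency, the spectral density of $(\dot\nu_X,\dot\nu_Y,\dot B_1)$ is the Gram matrix of three complex unit vectors. The angle between complex lines, which is the arccosine of the modulus of the scalar product, satisfies the triangle inequality. Therefore
\[
\psi_X+\psi_Y\ge\arccos|C_{XY}|\ge\phi=\phi_X+\phi_Y .
\]
By Eq.~(\ref{split}), $p_\alpha\tan\phi_\alpha=(1-t_Xt_Y)h$ is non-negative and does not depend on $\alpha$. The concavity of $\ln\cos$ then gives
\[
\sum_\alpha p_\alpha\big(\ln\cos\psi_\alpha-\ln\cos\phi_\alpha\big)\le-(1-t_Xt_Y)\,h\sum_\alpha(\psi_\alpha-\phi_\alpha)\le0 .
\]
We may thus replace $\psi_\alpha$ by $\phi_\alpha$ in (\ref{logs}).

It remains to identify the result. With $n_\alpha=(c_\alpha^2+h^2s_\alpha^2)^{1/2}$ we have
\[
\cos\phi_\alpha=\frac{c_\alpha}{n_\alpha},\qquad \sin\phi_\alpha=\frac{hs_\alpha}{n_\alpha},\qquad \sin\phi=\frac{h\sin\theta}{n_Xn_Y},
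\]
and consequently
\begin{equation}
D(c_\alpha^2\,\|\cos^2\phi_\alpha)=2\ln n_\alpha-2s_\alpha^2\ln h .
\label{Dh}
\end{equation}
Since $\lambda+p_\alpha=1/(c_\alpha s_\alpha)$ and $\lambda=\sum_\alpha s_\alpha^2/(c_\alpha s_\alpha)$, the right-hand side of (\ref{logs}) becomes
\[
\frac1{2\pi}\int\sum_\alpha\frac{\ln n_\alpha-s_\alpha^2\ln h}{c_\alpha s_\alpha}\,d\omega=\sum_\alpha\frac{J_\alpha[\Lambda]}{c_\alpha s_\alpha}.
\]
This proves (\ref{main}) with $\Gamma=\Lambda$.

\subsubsection*{Proof of Theorem \ref{th1} and of the Corollary}

If both components are Gaussian, then $|C_{XY}|=\tilde\gamma=\gamma$, which proves (a).

If one of them is Gaussian, we may suppose by symmetry that it is $X$. Then $\Lambda\ge\tilde\gamma=\gamma$. The derivative of (\ref{Dh}) with respect to $h$ is $2c_\alpha^2s_\alpha^2(h^2-1)/(hn_\alpha^2)$, and $h$ is a decreasing function of $\Gamma$ that equals $1$ at $\Gamma=\rho$. The integrand of $J_\alpha$ is therefore non-negative, vanishes at $\Gamma=\rho$, and increases with $\Gamma$ on $[\rho,1]$. Hence $J_\alpha[\Lambda]\ge J_\alpha[\max(\gamma,\rho)]$, which proves (b).

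For (c), let $j_\alpha(x)$ be that integrand evaluated at $\Gamma=\max(x,\rho)$. It is a continuous non-decreasing function from $[0,1]$ to $[0,\infty]$. The Cauchy-Schwarz inequality gives $\gamma_\tau(\omega)\le\sup_n\gamma(\omega+2\pi n/\tau)$, and so
\[
j_\alpha(\gamma_\tau(\omega))\le\sum_n j_\alpha\big(\gamma(\omega+2\pi n/\tau)\big).
\]
Integrating over $|\omega|\le\pi/\tau$ shows that $J_\alpha[\Gamma_\tau]\le J_\alpha[\max(\gamma,\rho)]$. This completes the proof of Theorem~\ref{th1}.

Inequality (\ref{twoway}) is the case $\theta_\alpha=\theta/2$, for which $\phi_\alpha=\phi/2$. If $\T_X=0$, inequality (\ref{main}) gives $\T_Y\ge J_Y$ for all $0<\theta_X<\theta$. Since $\phi\le\pi/2$ implies $h^2t_Xt_Y\le1$, we have $\tan\phi_X\le\sqrt{t_X/t_Y}$. Thus $\phi_Y\to\phi$ as $\theta_X\to0$, and Fatou's lemma yields (\ref{oneway}).

Finally, $D(\rho^2\|\Gamma^2)$ and $2D(\frac{1+\rho}2\|\frac{1+\Gamma}2)$ both vanish at $\Gamma=\rho$. Their derivatives with respect to $\Gamma$ are
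\[
\frac{2(\Gamma^2-\rho^2)}{\Gamma(1-\Gamma^2)}\qquad\text{and}\qquad\frac{2(\Gamma-\rho)}{1-\Gamma^2}.
\]
The ratio of the derivatives is $1+\rho/\Gamma$, which lies between $1+\rho$ and $2$. This proves (\ref{ratio}). The two constants are approached when $\Gamma$ equals $\rho$ outside a bounded band and, inside it, a constant that tends to $1$ or to $\rho$. \qed

\subsection*{Construction of the extremal processes}

\subsubsection*{Processes defined by a spectral factor}

An analytic function is called {\it real} if $f(\bar z)=\overline{f(z)}$. Let $\cal U$ be the multiplicative group of scalar functions with $f,1/f\in H^\infty$ and $f-1\in H^2$.

If $w(\omega)>0$ is even and $\ln w\in L^2\cap L^\infty$, there is a real $\ell\in H^2$ with $\re\ell=\ln w$ on the axis. Its real part is bounded, so $|e^\ell-1|\le C_0|\ell|$ and $|e^\ell-1-\ell|\le C_0|\ell|^2$. Hence the outer function $o_w=e^\ell$ belongs to $\cal U$. Moreover $e^\ell-1-\ell$ belongs to $H^1$ and therefore has zero integral. Since $|o_w-1|^2=w^2-1-2\re(o_w-1)$, it follows that
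\begin{equation}
\int|o_w-1|^2\,d\omega=\int\big(w^2-1-2\ln w\big)\,d\omega .
\label{outer}
\end{equation}

Fix any split and let $G_0$ be as in Eq.~(\ref{G0}). We call {\it factor} a $2\times2$ matrix function $G$ such that $G,G^{-1}\in H^\infty$, $G-G_0\in H^2$, and the rows $G_X,G_Y$ have unit norm on the axis.

\begin{lemma}\label{factor}
Let $G$ be a real factor and let $f_X,f_Y\in\cal U$ be real. Pass a standard planar white noise $\dot B$ through the filter $(1+z)^{-1}\diag(f_X,f_Y)\,G$. The output is a jointly Gaussian Langevin pair with noise correlation $\rho$, coherence $|(GG^*)_{XY}|$, and rates
\begin{equation}
\T_\alpha[G]=\frac1{4\pi}\int|G_\alpha-G_{0\alpha}|^2\,d\omega .
\label{TG}
\end{equation}
\end{lemma}

\begin{proof}
The time derivative of the output has a transfer matrix that differs from $G_0$ by an element of $H^2$. The filters $f_\alpha$ and $G$ have causal inverses, and so does $(1+z)^{-1}$, which is inverted by $1+d/dt$. The history of the output is thus that of $\dot B$, and Eq.~(\ref{model}) holds with $W=G_0B$.

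The signal $\dot\nu_X=G_X\dot B$ is a standard white noise, and for the same reason its history is that of $X$. Furthermore, $\dot X-\dot\nu_X$ is obtained from $\dot\nu_X$ by the filter $zf_X/(1+z)-1\in H^2$. So $\nu_X$ is the innovation of $X$, and $e_X=(G_X-G_{0X})\dot B$. The same holds for $Y$, which gives Eq.~(\ref{TG}). The scalar filters cancel in the coherence.
\end{proof}

The independence of the rates from $f_X$ and $f_Y$ is the familiar invariance of Granger causality under invertible filtering \cite{Geweke,BS}.

\subsubsection*{Proof of Theorem \ref{th2}(a)}

By the implicit function theorem, $\ln h$ is a smooth function of $(\theta_X,\Gamma)\in[0,\theta]\times(0,1)$, and it vanishes at $\Gamma=\rho$. For admissible $\Gamma$, the functions $\ln h$ and $\ln n_\alpha$ are therefore in $L^2\cap L^\infty$. Define
\begin{equation}
G=\begin{pmatrix}c_X/o_{n_X}&s_X\,o_h/o_{n_X}\\ c_Y/o_{n_Y}&-s_Y\,o_h/o_{n_Y}\end{pmatrix}.
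\label{extremal}
\end{equation}
Its rows have unit norm and $\det G=-\sin\theta\;o_h/(o_{n_X}o_{n_Y})$, so it is a real factor. Its coherence is $|c_Xc_Y-h^2s_Xs_Y|/(n_Xn_Y)=\cos\phi=\Gamma$. Applying Eq.~(\ref{outer}) to $w=1/n_\alpha$ and $w=h/n_\alpha$, we find
\begin{align*}
4\pi\T_\alpha[G]&=\int\Big[c_\alpha^2\Big(\frac1{n_\alpha^2}-1+2\ln n_\alpha\Big)+s_\alpha^2\Big(\frac{h^2}{n_\alpha^2}-1-2\ln\frac h{n_\alpha}\Big)\Big]d\omega\\
&=\int\big(2\ln n_\alpha-2s_\alpha^2\ln h\big)\,d\omega=4\pi J_\alpha .
\end{align*}
Lemma~\ref{factor} provides the required pair. The choice $f_\alpha=o_{n_\alpha}$ gives it the form (\ref{modes}).

By Theorem~\ref{th1}(a), every corner $(J_X,J_Y)$, and hence every point of $\Reg[\Gamma]$, satisfies all the inequalities (\ref{main}).

Conversely, suppose that $(u,v)\in[0,\infty)^2$ satisfies them. The integrands (\ref{Dh}) are bounded by $C_0(\Gamma-\rho)^2$ uniformly in the split, so $J_X$ and $J_Y$ are continuous in $\theta_X\in[0,\theta]$. The closed sets $\{J_X\le u\}$ and $\{J_Y\le v\}$ contain $0$ and $\theta$ respectively, and by (\ref{main}) they cover the interval. By connectedness they intersect, which means that $(u,v)\in\Reg[\Gamma]$.

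The region is thus an intersection of closed half-planes. Its symmetry follows by exchanging $\theta_X$ and $\theta_Y$. \qed

\subsubsection*{Proof of Theorem \ref{th2}(b)}

We raise the two rates by changing the phase of the cross-spectrum at high frequency. The tool is the standard displacement of zeros by Blaschke matrices (see e.g.\ \cite{LR}).

Under the additional hypothesis, $\ln h$ and $\ln n_\alpha$ have square-integrable derivatives, so their inverse Fourier transforms are integrable. The factor (\ref{extremal}) is then continuous on the closed half-plane and tends to $G_0$ at infinity.

Let $G$ be any factor with these two properties, not necessarily real, and define $\T_\alpha[G]$ by Eq.~(\ref{TG}). On the axis, $|G_\alpha-G_{0\alpha}|^2=2(1-\re G_\alpha G_{0\alpha}^T)$. The Poisson formula and monotone convergence give
\begin{equation}
\T_\alpha[G]=\lim_{\sigma\to\infty}\frac\sigma2\big(1-\re G_\alpha(\sigma)G_{0\alpha}^T\big).
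\label{Tinf}
\end{equation}
Take a point $\zeta$ with $\re\zeta=\epsilon>0$. Let $Q(z)=(z-\zeta)/(z+\bar\zeta)$, and let $\Pi$ be the orthogonal projector on the kernel of the nonzero row $G_X(\zeta)$. Put
\[
G^\#=\diag(1,Q)\;G\;\big[I+(Q^{-1}-1)\Pi\big].
\]
The rows of this matrix are
\begin{equation}
G^\#_X=G_X+\frac{2\epsilon}{z-\zeta}\,G_X\Pi,\qquad G^\#_Y=G_Y-\frac{2\epsilon}{z+\bar\zeta}\,G_Y(I-\Pi).
\label{rows}
\end{equation}
There is no pole at $\zeta$, and $\det G^\#=\det G$. The two matrices multiplying $G$ are unitary on the axis. Hence $G^\#$ is again a factor with the same continuity properties and the same coherence. By Eq.~(\ref{Tinf}),
\[
\T_X[G^\#]=\T_X[G]-\epsilon\,|G_{0X}\Pi|^2,\qquad \T_Y[G^\#]=\T_Y[G]+\epsilon\big(1-|G_{0Y}\Pi|^2\big).
\]
When $G(\zeta)\to G_0$, these two increments tend to $0$ and $\epsilon\rho^2$.

Starting from (\ref{extremal}), we perform this operation at the two points $\zeta=\epsilon_Y\pm i\Omega$. We then perform it, with the roles of $X$ and $Y$ exchanged, at $\zeta=\epsilon_X\pm2i\Omega$. Call the result $\tilde G$. The entries of any factor are bounded by $1$ in the half-plane, so by Eq.~(\ref{rows}) each step changes the values at the other three points by $O(1/\Omega)$. As $\Omega\to\infty$ we therefore have
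\[
\big(\T_X[\tilde G],\T_Y[\tilde G]\big)\longrightarrow\big(J_X+2\rho^2\epsilon_X,\ J_Y+2\rho^2\epsilon_Y\big),
\]
uniformly for $(\epsilon_X,\epsilon_Y)$ in compact subsets of $(0,\infty)^2$. For fixed $\Omega$, the left-hand side is continuous in $(\epsilon_X,\epsilon_Y)$.

An interior point $(u,v)$ of $\Reg[\Gamma]$ satisfies $u>J_X$ and $v>J_Y$ for some split. Apply the Poincar\'e-Miranda theorem on a small square centered at $(u-J_X,v-J_Y)/2\rho^2$. For large $\Omega$ it gives values of $\epsilon_X,\epsilon_Y$ for which the rates are exactly $(u,v)$.

It remains to check that $\tilde G$ is real. The points $\zeta$ come in conjugate pairs, so $\tilde G\tilde G^*$ takes conjugate values at $\omega$ and $-\omega$. The matrix $\tilde G(z)^{-1}\overline{\tilde G(\bar z)}$ is then unitary on the axis and belongs to $H^\infty$ together with its inverse. It is therefore constant, and it equals $I$ at infinity. Lemma~\ref{factor} completes the proof. \qed

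\subsubsection*{A counterexample without a Gaussian component}

Let $\Gamma$ equal a constant $\Gamma_0\in(\rho,1)$ on $[-1,1]$ and $\rho$ elsewhere. Let $w$ equal $M>1$ on $[-1,1]$ and $1$ elsewhere. With probability $\epsilon$, run the pair of Lemma~\ref{factor} defined by (\ref{extremal}) for the symmetric split, with $f_X=f_Y=o_w$. Otherwise run the pair with $G=G_0$ and $f_X=f_Y=1$, whose rates vanish.

This mixture is a non-ergodic Langevin pair. The variances differ in the two cases, so the infinite past of either variable reveals which one occurs. The total rate is thus $\epsilon J_\leftrightarrow[\Gamma]$. Yet the coherence of the mixture tends to $\Gamma_0$ on $[-1,1]$ as $M\to\infty$. For $0<\epsilon<1$ and large $M$, inequality (\ref{twoway}), written for the maximum of this coherence and $\rho$, is violated.

\subsection*{Processes with a prescribed sampled law}

We finally prove Theorem~\ref{th3}. The function $\Gamma_\tau$ is admissible, so the inclusion in $\Reg[\Gamma_\tau]$ follows from Theorems~\ref{th1}(c) and~\ref{th2}(a). For the converse, let $(u,v)$ be an interior point. We first choose a factor with these rates, and then use the filters $f_X,f_Y$, which do not affect the rates, to match $F$.

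\subsubsection*{Choice of the factor}

Let $E_0=[0,\pi/\tau]$, $E_n=E_0+2\pi n/\tau$, and $E=E_1\cup\dots\cup E_7$. For $\omega\in E_0$ we write $\omega^{(n)}=\omega+2\pi n/\tau$. For some split, $u>J_X[\Gamma_\tau]$ and $v>J_Y[\Gamma_\tau]$.

We choose a smooth admissible $\Gamma$ that equals $\rho$ outside a small neighborhood of $\pm E_1$, in particular on $E_2,\dots,E_7$, and satisfies
\[
\Gamma_\tau(\omega)<\Gamma(\omega^{(1)})<\Gamma_\tau(\omega)+\delta\qquad(\omega\in E_0).
\]
The integrals (\ref{J}) are unchanged when a band of frequencies is translated. Taking $\delta$ and the neighborhood small, with $\Gamma$ kept in a fixed compact subset of $(0,1)$, we still have $u>J_X[\Gamma]$ and $v>J_Y[\Gamma]$.

The proof of Theorem~\ref{th2}(b) now provides a real factor $G$ with rates $(u,v)$, such that $C=GG^*$ is continuous and $|C_{XY}|=\Gamma$.

\subsubsection*{Seven matrices that surround the target}

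On $E_0$, write $F=\Delta P(q)\Delta$, where
\[
\Delta=\diag\big(\sqrt{F_{XX}},\sqrt{F_{YY}}\big),\qquad P(q)=\begin{pmatrix}1&q\\ \bar q&1\end{pmatrix},\qquad |q|=\gamma_\tau .
\]
There is a continuous real function $\chi$ on $E_0$ such that $q=|q|e^{i\chi}$ wherever $|q|\ge\rho/2$. Indeed, this compact set meets only finitely many components of $\{q\ne0\}$, and we may interpolate between them. Let
\[
M_1=P\big(\Gamma(\omega^{(1)})e^{i\chi(\omega)}\big),\qquad M_2,\dots,M_5=P(\pm\rho),\ P(\pm i\rho),
\]
\[
M_6=\begin{pmatrix}4&2\rho\\2\rho&1\end{pmatrix},\qquad M_7=\begin{pmatrix}1&2\rho\\2\rho&4\end{pmatrix}.
\]

We claim that $P(q)$ is interior to the cone generated by these seven matrices in the four-dimensional real space of Hermitian matrices. If $|q|<\rho/2$, then $q$ is interior to the square with vertices $\pm\rho,\pm i\rho$. Otherwise $q$ lies strictly between the center of this square and $\Gamma(\omega^{(1)})e^{i\chi}$. In both cases, $P(q)$ is interior to the cone of $M_1,\dots,M_5$ within the hyperplane of matrices with equal diagonal entries. Since $M_6$ and $M_7$ lie on opposite sides of this hyperplane, the claim follows.

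Thus the matrices $\Delta M_n\Delta$ span the space, and $F$ is a combination of them with strictly positive coefficients. This property is stable under small perturbations. By continuity and compactness of $E_0$, there is an $\eta>0$ with the following property:

\begin{quote}
$(*)$ For every $\omega\in E_0$, if $F(\omega)$ and the $\Delta M_n\Delta$ are each changed by a Hermitian matrix of norm at most $\eta$, the first is still a combination of the others with all coefficients at least $\eta$.
\end{quote}

\subsubsection*{Choice of the filters}

The matrices $\Delta M_n\Delta$ and $C(\omega^{(n)})$ are continuous in $\omega$ and have the same nonzero coherence. Hence there are continuous complex functions $\ell_X,\ell_Y$ on $E$ such that
\[
\diag(e^{\ell_X},e^{\ell_Y})\;C\;\diag(e^{\ell_X},e^{\ell_Y})^*\Big|_{\omega^{(n)}}=\Delta M_n\Delta\big|_\omega .
\]
We extend them to $-E$ by complex conjugation.

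The map $\omega\mapsto1/(1+i\omega)$ sends $E\cup-E$ onto finitely many arcs that do not fill their circle. By Mergelyan's theorem \cite{Rudin}, every continuous function on such a set is a uniform limit of polynomials. We apply this to $(1+i\omega)\ell_\alpha$ and average each polynomial with the one having conjugate coefficients. In this way $\ell_\alpha$ is approximated uniformly by a real polynomial $\tilde\ell_\alpha$ in $1/(1+z)$ without constant term.

The functions $e^{\tilde\ell_\alpha}$ are real elements of $\cal U$. The matrix
\[
\tilde C=\diag(e^{\tilde\ell_X},e^{\tilde\ell_Y})\;C\;\diag(e^{\tilde\ell_X},e^{\tilde\ell_Y})^*
\]
is bounded on the whole axis. For a good enough approximation, $\tilde C(\omega^{(n)})$ is within $\eta$ of $\Delta M_n\Delta$ for all $\omega\in E_0$ and $1\le n\le7$.

We now apply Lemma~\ref{factor} with $f_\alpha=o_we^{\tilde\ell_\alpha}$, where the even weight $w$ is still to be chosen. The resulting pair has rates $(u,v)$ and spectral density
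\[
S(\omega)=\frac{w(\omega)^2}{1+\omega^2}\,\tilde C(\omega).
\]
Take $w=1$ for $|\omega|$ beyond a large cutoff, and equal to a small positive constant on the rest of the complement of $E\cup-E$. For $\omega$ in the interior of $E_0$, no $\omega^{(n)}$ belongs to $-E$. We can therefore arrange that
\[
N(\omega)=\sum_{n\notin\{1,\dots,7\}}S(\omega^{(n)})
\]
has norm at most $\eta$ for all such $\omega$. By $(*)$,
\[
F(\omega)-N(\omega)=\sum_{n=1}^7x_n(\omega)\,\tilde C(\omega^{(n)}),\qquad x_n\ge\eta .
\]
The $x_n$ are measurable if we select the solution of least Euclidean norm, and taking the trace shows that they are bounded.

We complete the definition of $w$ by setting $w(\pm\omega^{(n)})^2=\big(1+(\omega^{(n)})^2\big)\,x_n(\omega)$. Then $\ln w$ is bounded with compact support, so $o_w$ is well defined. By construction, $\sum_nS(\omega+2\pi n/\tau)=F(\omega)$ almost everywhere on $E_0$, and by conjugation on $-E_0$. The samples thus have spectral density $F$, which proves Theorem~\ref{th3}. \qed

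\begin{thebibliography}{99}

\bibitem{Dunlop} Dunlop MJ, Cox RS, Levine JH, Murray RM, Elowitz MB. Regulatory activity revealed by dynamic correlations in gene expression noise. Nat Genet. 2008;40:1493.

\bibitem{Kiviet} Kiviet DJ, Nghe P, Walker N, Boulineau S, Sunderlikova V, Tans SJ. Stochasticity of metabolism and growth at the single-cell level. Nature. 2014;514:376.

\bibitem{Lahiri} Lahiri S, Nghe P, Tans SJ, Rosinberg ML, Lacoste D. Information-theoretic analysis of the directional influence between cellular processes. PLoS ONE. 2017;12:e0187431. arXiv:1709.01746.

\bibitem{Schreiber} Schreiber T. Measuring information transfer. Phys Rev Lett. 2000;85:461.

\bibitem{GY} Gelfand IM, Yaglom AM. Calculation of the amount of information about a random function contained in another such function. Uspekhi Mat Nauk. 1957;12:3.

\bibitem{Geweke} Geweke J. Measurement of linear dependence and feedback between multiple time series. J Am Stat Assoc. 1982;77:304.

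\bibitem{HS} Horowitz JM, Sandberg H. Second-law-like inequalities with information and their interpretations. New J Phys. 2014;16:125007.

\bibitem{MS} Mitra PP, Stark JB. Nonlinear limits to the information capacity of optical fibre communications. Nature. 2001;411:1027.

\bibitem{Tostevin} Tostevin F, ten Wolde PR. Mutual information in time-varying biochemical systems. Phys Rev E. 2010;81:061917.

\bibitem{Newton} Newton NJ. Transfer entropy and directed information in Gaussian diffusion processes. arXiv:1604.01969.

\bibitem{BS} Barnett L, Seth AK. Detectability of Granger causality for subsampled continuous-time neurophysiological processes. J Neurosci Methods. 2017;275:93. arXiv:1606.08644.

\bibitem{RTM} Rosinberg ML, Tarjus G, Munakata T. Influence of time delay on information exchanges between coupled linear stochastic systems. arXiv:1806.09273.

\bibitem{SLP} Spinney RE, Lizier JT, Prokopenko M. Entropy balance and information processing in bipartite and non-bipartite composite systems. arXiv:1712.09715.

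\bibitem{CRST} Chetrite R, Rosinberg ML, Sagawa T, Tarjus G. Information thermodynamics for interacting stochastic systems without bipartite structure. J Stat Mech. 2019;114002. arXiv:1905.06216.

\bibitem{CDS} Cattafesta L, Dawson STM, Srivastava A. Correlation-induced suppression of Granger causality and Gaussian transfer entropy. arXiv:2610.32867.

\bibitem{Solo} Solo V. State-space analysis of Granger-Geweke causality measures with application to fMRI. Neural Comput. 2016;28:914.

\bibitem{ADD} Anderson BDO, Deistler M, Dufour JM. On the sensitivity of Granger causality to errors-in-variables, linear transformations and subsampling. J Time Ser Anal. 2019;40:102.

\bibitem{HansenSargent} Hansen LP, Sargent TJ. The dimensionality of the aliasing problem in models with rational spectral densities. Econometrica. 1983;51:377.

\bibitem{Bode} Bode HW. Network Analysis and Feedback Amplifier Design. Van Nostrand; 1945.

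\bibitem{Elia} Elia N. When Bode meets Shannon: control-oriented feedback communication schemes. IEEE Trans Autom Control. 2004;49:1477.

\bibitem{LS} Liptser RS, Shiryaev AN. Statistics of Random Processes I. 2nd ed. Springer; 2001. Chapter 7.

\bibitem{Garnett} Garnett JB. Bounded Analytic Functions. Springer; 2007. Chapters I and II.

\bibitem{Follmer} F\"ollmer H. Time reversal on Wiener space. In: Stochastic Processes, Mathematics and Physics. Lecture Notes in Mathematics 1158. Springer; 1986. p.~119.

\bibitem{LR} Lippi M, Reichlin L. VAR analysis, nonfundamental representations, Blaschke matrices. J Econometrics. 1994;63:307.

\bibitem{Rudin} Rudin W. Real and Complex Analysis. 3rd ed. McGraw-Hill; 1987. Theorem 20.5.

\end{thebibliography}

\end{document}
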